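# FLAT: Nearly Matching Every Size-Reducing Peephole Optimizer in Polynomial Time for Quantum Circuits over Finite Algebraic Gate Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A peephole optimizer shortens a quantum circuit by repeatedly replacing a short segment of its gate array with an equivalent one. Recent sequential and parallel algorithms do this efficiently and return a locally optimal circuit. Local optimality, however, does not control size. One order of replacements can erase an $n$-gate circuit on which another stalls after removing $o(n)$ gates.

We present an algorithm, FLAT, that competes with all orders at once. Fix constants $k$ and $\varepsilon$ and a finite, inverse-closed set of one- and two-qubit gates with algebraic entries, such as Clifford+T. Let $\mathrm{BEST}$ be the smallest size reachable by size-reducing replacements of segments of at most $k$ gates. For any number of qubits, FLAT returns in polynomial time an equivalent circuit of size at most $(1+\varepsilon)\mathrm{BEST}$ if the coupling graph has bounded degree. If the coupling graph is complete, the bound is $(1+\varepsilon)\mathrm{BEST}+o(n)$. In contrast, under the Exponential Time Hypothesis, the best order for a given list of rules cannot be approximated in polynomial time.

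The proof shows that a sequence of replacements can be nearly matched by a circuit whose prefixes stay close to prefixes of the input. On a constant number of qubits, this also gives a randomized algorithm with near-linear work and polylogarithmic span. It comes within $\varepsilon(n+T)$ gates of every sequence of $T$ replacements with at most $k$ gates on each side, including those that enlarge the circuit.

## 1 Introduction

Every gate of a quantum circuit takes time and can introduce an error, so quantum compilers work hard to remove gates. Finding a smallest equivalent circuit is intractable in general [7, 18]. Practical optimizers instead apply local identities, either in a hand-chosen order [12] or in an order found by an expensive search [19, 20].

Arora et al. [1] asked whether an efficient optimizer can offer a formal guarantee of quality. Their algorithm, OAC, calls an *oracle* optimizer on small segments and returns a *locally optimal* circuit, in which the oracle cannot improve any segment of a given length $\Omega$. Liu et al. [10] obtain this guarantee for gate arrays with a parallel algorithm, POPQC. Both papers report that working locally loses little quality in experiments, but neither bounds the loss.

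Local optimality alone cannot give such a bound, because an early replacement can destroy a long chain of later ones (Section 7.4). Choosing the order carefully is no remedy either. For a given list of rules, even a crude approximation to the best order needs superpolynomial time under the Exponential Time Hypothesis (Section 7.5).

In this paper, we show that the *result* of the best order can be nearly matched without finding that order. Our benchmark $\mathrm{BEST}$ is the smallest size reachable with all valid size-reducing rules on segments of at most $k$ gates. For $k=2\Omega+1$, it is at most the size that POPQC returns with any oracle over the gate set and any schedule. The benchmark can be strengthened to allow a constant number of passes of rewrites that do not reduce size.

Fix $k$, $\varepsilon$, and a finite, inverse-closed gate set with algebraic entries. Our algorithm runs in polynomial time for any number of qubits. It returns at most $(1+\varepsilon)\mathrm{BEST}$ gates on coupling graphs of bounded degree, such as lines and grids. With all-to-all coupling, it returns at most $(1+\varepsilon)\mathrm{BEST}+o(n)$ gates. The closest earlier method is the dynamic program of Dahlhaus and Warmuth for string rewriting [5]. On $q$ qubits its table has $n^{\Theta(\lg q)}$ entries.

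The algorithm uses two features of quantum circuits. First, gates have inverses, so we can leave the input circuit and rejoin it at a small cost. Second, a circuit of $O(\lg n)$ gates acts on $O(\lg n)$ qubits. We can therefore store its matrix in polynomial space instead of guessing its gates.

The benchmark concerns the gate array, as in POPQC. Reordering inside a replaced segment is free, but moving a gate a long way takes many rewrites. We make no claim about the globally smallest circuit.

Our contributions are the following.

- A flattening theorem for sequences of rewrites over any inverse-closed gate set (Theorem 3).
- The polynomial-time approximation scheme described above (Theorem 10).
- For finite algebraic gate sets on constantly many qubits, a randomized algorithm with near-linear work and polylogarithmic span that comes within $\varepsilon(n+T)$ gates of any $T$ rewrites of constant size (Theorem 11).
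- A bound on what one round of optimal oracle calls loses against global rewriting, in terms of the long segments that are equivalent to very short circuits (Theorem 12).
- For finite algebraic gate sets, a polynomial-time check that certifies the output of any size-reducing optimizer with constant-size segments, without seeing its rewrites (Theorem 13).

## 2 Background

### 2.1 Gates and Circuits

A **gate set** is a set of non-scalar one- and two-qubit unitaries that is closed under inverses. It is **finite algebraic** if it is finite and all its matrix entries are algebraic numbers. A **gate** applies a member of the set to one of $q$ qubits, or to an ordered pair of qubits that are adjacent in a given **coupling graph**.

A **circuit** $C=g_1\cdots g_n$ has size $|C|=n$ and matrix $[C]=[g_n]\cdots[g_1]$. Two circuits are **equivalent** if their matrices agree up to a global phase. Circuits that we compare use the same qubits, gate set and coupling graph. A **segment** is a contiguous part of the gate sequence. For the input circuit we write
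$$P_i=[g_1\cdots g_i],\qquad U_{ij}=P_jP_i^{-1}\qquad(0\le i,j\le n).$$
Thus $U_{ij}$ is the matrix of a segment or of its inverse, and $U_{il}=U_{jl}U_{ij}$.

The **support** of a unitary is the smallest set of qubits outside which it acts as the identity. The matrix of a circuit of $m$ gates has support of size at most $2m$.

The **Cayley graph** has a vertex for each circuit matrix, taken up to phase, and an edge between $X$ and $[g]X$ for each gate $g$. It is undirected because gates have inverses. The distance $d(X,Y)$ is the least size of a circuit for $YX^{-1}$. The circuit $C$ traces the walk $P_0,\dots,P_n$, and every walk from $P_0$ to $P_n$ spells a circuit equivalent to $C$.

### 2.2 Rewrites and Derivations

Fix $k\ge2$. A **$k$-rewrite** replaces a segment of at most $k$ gates by any equivalent circuit of at most $k$ gates. Either side may be empty. A **derivation** is a sequence of $k$-rewrites.

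A derivation is **$R$-shrinking** if every input gate and every inserted gate can be given an integer **credit** in $[1,R]$ so that each rewrite removes more credit than it inserts. This notion is borrowed from weight-reducing string rewriting [3]. It covers the following optimizers.

- *Size-reducing optimizers.* Take $R=1$.
- *Commute-and-cancel optimizers* in which each gate is jumped over at most $R-1$ times. Start every credit at $R$. When $gh$ becomes $hg$, lower the credit of $h$ by one.
- *Optimizers with $p$ passes* in which each rewrite either reduces size or removes a gate that was present when its pass began. Give input gates credit $R=(k+1)^p$, and give gates inserted in pass $j$ credit $(k+1)^{p-j}$.

We write $\mathrm{BEST}_{k,R}(C)$ for the least size of a circuit reachable from $C$ by an $R$-shrinking derivation.

### 2.3 Cost Model

We use work and span as in [10], and **parmap** denotes a parallel loop. Polynomial time means polynomial in $n+q$. Hidden constants and exponents may depend on the gate set, on $k$, $R$ and $\varepsilon\in(0,1]$, and on the degree bound of the coupling graph. We assume $n\ge16$.

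For a finite algebraic gate set, fix an algebraic integer $\alpha$ and a positive integer $z$ such that every gate entry lies in $z^{-1}\mathbb Z[\alpha]$. A gate matrix has at most four nonzero entries per row. Each entry of a product of $m$ gates is therefore $z^{-m}$ times an element of $\mathbb Z[\alpha]$ whose integer coordinates have $O(m)$ bits. We compute with these entries exactly.

## 3 Flattening a Derivation

In this section, we show that a derivation gains little by moving far from its input. We work in an arbitrary undirected graph, because Section 6 needs a graph other than the Cayley graph.

A **$k$-move** replaces a subwalk of at most $k$ steps by a walk of at most $k$ steps with the same ends. Let $W_0,\dots,W_T$ be walks, each obtained from the previous one by a $k$-move, and let $W_0$ have length $n$. The sequence is $R$-shrinking if its steps can be given credits as in Section 2.2. A derivation gives such a sequence of moves in the Cayley graph.

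The **height** $h(v)$ of a vertex is its distance from the nearest vertex of $W_0$. The old and new subwalks of a move form a closed walk of at most $2k$ steps, called its **cell**. The **level** of the move is the least height in its cell. If the level is $\ell$, all heights in the cell lie in $[\ell,\ell+k]$. Throughout, $a=4Rk^2$.

The first lemma is a metric form of the logarithmic path bound of Dahlhaus and Warmuth [5].

**Lemma 1 (High Moves Are Rare).** *In an $R$-shrinking sequence, every vertex of every walk has height at most $a\ln(Rn)$. At most $2Rn\,e^{-t/a}$ moves have level $t$ or more.*

*Proof.* A step with credit $c$ that starts at $v$ has weight $c\,e^{h(v)/a}$. Let $\Phi(W)$ be the total weight of a walk, so that $\Phi(W_0)\le Rn$.

Consider a move of level $\ell$ that removes total credit $c\le Rk$. It inserts total credit at most $c-1$. Since $e^{k/a}\le1+\frac1{2Rk}$, the move lowers $\Phi$ by at least
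$$e^{\ell/a}\Big(c-(c-1)\big(1+\tfrac1{2Rk}\big)\Big)\ \ge\ \tfrac12e^{\ell/a}.$$
The second claim follows because $\Phi\ge0$.

The last vertex of each walk has height $0$. Every other vertex $v$ starts a step, so $e^{h(v)/a}\le\Phi\le Rn$. ∎

We cannot simply skip the high moves, because later low moves may depend on them. We instead add the low cells to the input modulo two, which requires no order.

**Lemma 2 (Truncation).** *For an integer $t\ge0$, let $N_t$ be the number of moves with level in $[t,t+k)$. There is a walk with the same ends as $W_0$, with all heights below $t+k$, and with length at most $|W_T|+2kN_t$.*

*Proof.* If the two ends coincide, take the empty walk. Otherwise, identify a walk with the set of edges that it uses an odd number of times, and add such sets modulo two. Each move adds its cell to the current walk. Hence
$$Z:=W_0+\sum_{\text{level}<t}\text{cell}\;=\;W_T+\sum_{\text{level}\ge t}\text{cell}.$$

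By the first expression, every endpoint of an edge of $Z$ has height below $t+k$. By the second, every edge of $Z$ lies in $W_T$ or in a cell of level at least $t$. Such a cell contains a vertex of height below $t+k$, so it is counted by $N_t$. Thus $|Z|\le|W_T|+2kN_t$.

Cells are closed walks, so the vertices of odd degree in $Z$ are exactly the two ends of $W_0$. They must lie in the same component of $Z$, which therefore contains a path between them. ∎

**Theorem 3 (Flattening).** *Let $0<\delta\le1$. In each of the following cases, there is a walk with the same ends as $W_0$, with all heights at most $K$, and with the stated length.*

*(a) For any sequence of $T$ moves: $K=k\lceil2k/\delta\rceil$ and length at most $|W_T|+\delta T$.*

*(b) For an $R$-shrinking sequence: $K=k+\lceil a\ln(4kR/\delta)\rceil$ and length at most $|W_T|+\lfloor\delta n\rfloor$.*

*Proof.* For (a), let $m=\lceil2k/\delta\rceil$. The numbers $N_0,N_k,\dots,N_{(m-1)k}$ count disjoint sets of moves, so one of them is at most $T/m$. Apply Lemma 2 at that threshold.

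For (b), take $t=K-k$. Lemma 1 gives $2kN_t\le4kRn\,e^{-t/a}\le\delta n$, and $2kN_t$ is an integer. ∎

## 4 Algorithm

This section presents FLAT. The algorithm collects pairs $(i,j)$ for which $U_{ij}$ has small support, and finds a short circuit for each pair when one exists. It then takes the cheapest chain of these circuits from $0$ to $n$. It commits to no replacement before this last step.

For an additive error $\delta\in[\frac1{2n},1]$, set
$$K=k+\lceil a\ln(4kR/\delta)\rceil,\qquad b=\lceil2K/\varepsilon\rceil,\qquad L=b+2K,$$
$$\rho=\max\{L,\;k+\lceil a\ln(Rn)\rceil\},\qquad w=4\rho.$$

The procedure **synth**$(U,L)$ plays the role of the oracle. It returns a smallest circuit for $U$, up to phase, if there is one with at most $L$ gates. Otherwise it fails.

```
Algorithm 1: FLAT(C)
  S ← findSegments(C, w)
  parmap (i,j) in S:
      E[i,j] ← synth(U_ij, L)
  H ← graph on {0,...,n} with an arc i → j of length |E[i,j]|
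       for every call that succeeded
  find a shortest path 0 = i_0, i_1, ..., i_m = n in H
  return E[i_0,i_1] E[i_1,i_2] ... E[i_(m-1),i_m]
```

```
Algorithm 2: findSegments(C, w)
  S ← {(i,j) : |i − j| ≤ 1}, storing each U_ij on its support
  while some triple (i,j,l) with (i,j), (j,l) in S is untried:
      compute U_il = U_jl U_ij on the union of the two supports
      drop the qubits on which U_il acts as the identity
      if at most w qubits remain:
          add (i,l) to S and store U_il
  return S
```

The set $S$ is the least set that contains the initial pairs and has the following closure property:

> (∗) If $(i,j)$ and $(j,l)$ are in $S$, and the support of $U_{il}$ has size at most $w$, then $(i,l)$ is in $S$.

The initial pairs and the rule (∗) are unchanged by reversing pairs, so $S$ is symmetric.

The set $S$ may miss some segments of small support. This is to be expected, since finding them all would decide circuit equivalence. Section 6 shows that $S$ contains enough pairs to compete with every shrinking derivation.

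## 5 Efficiency Analysis

In this section, the gate set is finite algebraic. We analyze the two subroutines and then combine the bounds.

**Lemma 4 (Efficiency of findSegments).** *The procedure findSegments takes time $2^{O(w)}\,\mathrm{poly}(n+q)$.*

*Proof.* There are at most $(n+1)^3$ triples. Each requires one matrix product on at most $2w$ qubits.

To test whether a qubit can be dropped, split the matrix into four blocks indexed by that qubit. It can be dropped exactly when the off-diagonal blocks vanish and the diagonal blocks agree. We then keep one diagonal block.

Every stored entry is thus an entry of some $U_{ij}$, and so it has $O(n)$ bits by Section 2.3. ∎

**Lemma 5 (Efficiency of synth).** *For a stored matrix $U$, synth$(U,L)$ takes time $2^{O(L)}\,\mathrm{poly}(n+q)$ on a coupling graph of bounded degree. It takes time $L^{O(L)}\,\mathrm{poly}(n+q)$ on a complete coupling graph.*

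*Proof.* Let $A$ be the support of $U$. If $|A|>2L$, the call fails. Otherwise we list candidate circuits of at most $L$ gates and compare each with $U$. A comparison uses matrices on $O(L)$ qubits.

Suppose that a smallest circuit $E$ for $U$ has at most $L$ gates. Let $Q$ be the set of qubits that it touches, so that $A\subseteq Q$ and $|Q|\le2L$.

On a complete graph, the qubits outside $A$ are interchangeable. We may therefore fix any superset of $A$ of size $\min(q,2L)$ and list all $L^{O(L)}$ sequences of at most $L$ gates on it.

On a graph of degree at most $\Delta$, we describe $E$ with $O(L)$ bits, up to exchanging adjacent gates on disjoint qubits. It then suffices to list all descriptions.

*Describing $Q$.* The matrix $[E]$ is a tensor product over the connected components formed by the gates of $E$. A component that misses $A$ implements a scalar and could be deleted, which contradicts minimality. So a breadth-first search from $A$ inside $Q$ reaches all of $Q$. For each visited qubit, record which of its neighbors lie in $Q$. This takes at most $2\Delta L$ bits.

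*Describing the gates.* For some constant $c$, at most $c|Q|$ gates act within $Q$, and each gate shares a qubit with at most $c$ gates. Move every gate of $E$ to its earliest possible layer. The first layer takes $c|Q|$ bits. Each gate of a later layer shares a qubit with a gate of the preceding layer, so the layer after one with $m$ gates takes $cm$ bits. The total is at most $3cL$ bits. ∎

**Theorem 6 (Work of FLAT).** *For a finite algebraic gate set, FLAT takes polynomial time on a coupling graph of bounded degree. On a complete coupling graph it takes time $L^{O(L)}\,\mathrm{poly}(n+q)$, where $L=O(\lg(2/\delta))$.*

*Proof.* Since $\delta\ge\frac1{2n}$, both $L$ and $w$ are $O(\lg n)$. The algorithm calls findSegments once and synth at most $(n+1)^2$ times. It then solves one shortest-path problem with nonnegative lengths. Apply Lemmas 4 and 5. ∎

## 6 Approximation Guarantee of FLAT

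Applying Theorem 3 in the Cayley graph is not enough. The resulting walk might pass between two prefixes that are close for a reason that findSegments cannot discover. We therefore build a graph that records only the discovered pairs, and show that every shrinking derivation can be carried out inside it. This graph is used only in the analysis.

Let $B_i$ be the ball of radius $\rho$ around $P_i$ in the Cayley graph. Take a separate copy of each ball, with vertices $(X,i)$ for $X\in B_i$ and with all the Cayley edges inside $B_i$. Identify $(X,i)$ with $(X,j)$ whenever $X\in B_i\cap B_j$ and $(i,j)\in S$.

This identification is already an equivalence relation. It is reflexive and symmetric because $S$ is. For transitivity, suppose that $(i,j),(j,l)\in S$ and $X\in B_i\cap B_l$. Then $d(P_i,P_l)\le2\rho$, so the support of $U_{il}$ has size at most $4\rho=w$. By (∗), $(i,l)\in S$.

We call the quotient the **glued graph** and write $\langle X,i\rangle$ for the class of $(X,i)$. Forgetting $i$ projects its walks to walks in the Cayley graph.

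Let $\hat P_i=\langle P_i,i\rangle$. Since $(i,i+1)\in S$, we have $\hat P_{i+1}=\langle P_{i+1},i\rangle$, which is adjacent to $\hat P_i$. So $\hat P_0,\dots,\hat P_n$ is a walk. In this section, heights are distances from this walk in the glued graph.

**Lemma 7 (Short Walks Stay in One Copy).** *Consider a walk of length $s\le\rho$ that starts at $\hat P_i$. Each of its vertices has the form $\langle X,i\rangle$. If it ends at $\hat P_j$, then $(i,j)\in S$ and $d(P_i,P_j)\le s$.*

*Proof.* Suppose that after $r<\rho$ steps the walk is at $\langle X,i\rangle$, with $d(P_i,X)\le r$. Its next edge comes from some copy $l$ and joins $\langle X,l\rangle$ to $\langle Y,l\rangle$.

Because $\langle X,l\rangle=\langle X,i\rangle$, we have $(i,l)\in S$. Because $d(P_i,Y)\le r+1\le\rho$, we have $Y\in B_i$. Hence $\langle Y,l\rangle=\langle Y,i\rangle$, and the first claim follows by induction.

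If the walk ends at $\hat P_j$, then $\langle P_j,i\rangle=\langle P_j,j\rangle$, so $(i,j)\in S$. Projecting the walk gives $d(P_i,P_j)\le s$. ∎

**Lemma 8 (Shrinking Derivations Lift).** *Let $C=C_0,\dots,C_T$ be an $R$-shrinking derivation. The glued graph contains an $R$-shrinking sequence of walks $W_0,\dots,W_T$, related by $k$-moves, such that $W_0=\hat P_0,\dots,\hat P_n$ and each $W_s$ projects to the walk of $C_s$.*

*Proof.* Suppose that $W_0,\dots,W_s$ have been constructed, with the credits of the corresponding gates. Let the segment removed by the next rewrite start at the vertex $v$ of $W_s$.

By Lemma 1, applied to $W_0,\dots,W_s$, some walk of length at most $a\ln(Rn)\le\rho-k$ leads from some $\hat P_i$ to $v$. Extend this walk along the removed segment. By Lemma 7, the ends of the segment are $\langle X,i\rangle$ and $\langle Y,i\rangle$, where $d(P_i,X)\le\rho-k$.

The inserted circuit is equivalent to the removed one, so it traces a Cayley walk of at most $k$ steps from $X$ to $Y$. That walk lies in $B_i$. Its image in copy $i$ therefore joins $\langle X,i\rangle$ to $\langle Y,i\rangle$. Substituting this image for the removed segment gives $W_{s+1}$. ∎

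With these two lemmas, we can bound the size of the output.

**Theorem 9 (Quality of FLAT).** *For any gate set and coupling graph, given exact arithmetic and the procedure synth, FLAT returns a circuit equivalent to $C$ of size at most*
$$\min\big\{n,\ (1+\varepsilon)\big(\mathrm{BEST}_{k,R}(C)+\lfloor\delta n\rfloor\big)\big\}.$$

*Proof.* Along any path from $0$ to $n$ in $H$, the matrices $U_{ij}$ multiply to $U_{0n}=[C]$. The output is therefore equivalent to $C$. The path $0,1,\dots,n$ has length at most $n$.

Take an $R$-shrinking derivation that attains $\mathrm{BEST}_{k,R}(C)$. Lift it by Lemma 8 and apply Theorem 3(b) in the glued graph. This gives a walk $v_0,\dots,v_s$ from $\hat P_0$ to $\hat P_n$ with heights at most $K$ and
$$s\le\mathrm{BEST}_{k,R}(C)+\lfloor\delta n\rfloor.$$

At each of the vertices $v_b,v_{2b},\dots$ that precede $v_s$, insert a detour to a nearest $\hat P_i$ and back. There are at most $s/b$ detours, each of length at most $2K$. The new walk thus has length at most $s+2Ks/b\le(1+\varepsilon)s$.

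Cut the new walk at the turning point of each detour. Every piece runs from some $\hat P_i$ to some $\hat P_j$ and has length at most $b+2K=L\le\rho$. By Lemma 7, $(i,j)\in S$, and synth returns a circuit no longer than the piece. These arcs lead from $0$ to $n$ in $H$ and have total length at most $(1+\varepsilon)s$. ∎

**Theorem 10 (Approximation Scheme).** *Fix a finite algebraic gate set and constants $k$, $R$ and $\varepsilon$. Given a circuit $C$ of $n$ gates on any number $q$ of qubits, FLAT deterministically computes an equivalent circuit of at most $n$ gates with the following bounds.*

*(a) On a coupling graph of bounded degree: size at most $(1+\varepsilon)\mathrm{BEST}_{k,R}(C)$, in polynomial time.*

*(b) On a complete coupling graph: size at most $(1+\varepsilon)\mathrm{BEST}_{k,R}(C)+n^{1-1/\lg\lg n}$, in polynomial time.*

*(c) On a complete coupling graph: size at most $(1+\varepsilon)\mathrm{BEST}_{k,R}(C)$, in time $n^{O(\lg\lg n)}\,\mathrm{poly}(q)$.*

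*Proof.* Apply Theorems 6 and 9. For (a) and (c), take $\delta=\frac1{2n}$, so that $\lfloor\delta n\rfloor=0$ and $L=O(\lg n)$. For (b), take $\delta=\frac12n^{-1/\lg\lg n}$. Then $L=O(\lg n/\lg\lg n)$, and $L^{O(L)}$ is polynomial in $n$. ∎

POPQC never increases size. Running it on the output, with a well-behaved oracle in the sense of [10], adds local optimality and preserves these size bounds.

## 7 Consequences and Limits

This section gives three further uses of flattening and lifting. It then proves the two negative results cited in the introduction.

### 7.1 Narrow Circuits Need Only Near-Linear Work

When there are few qubits, we can compare prefixes directly. The derivation then need not be shrinking.

We use a theorem of Rozhoň et al. [14, Theorem 1.1]. For fixed $\varepsilon$, a $(1+\varepsilon)$-approximate shortest-path tree in an undirected graph with $m$ edges can be computed deterministically with $m\,\mathrm{polylog}\,m$ work and $\mathrm{polylog}\,m$ span.

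**Theorem 11 (Narrow Circuits).** *Fix a finite algebraic gate set and constants $k$ and $\varepsilon$. There is a randomized algorithm with $2^{O(q)}\,n\,\mathrm{polylog}\,n$ work and $\mathrm{poly}(q,\lg n)$ span that has the following guarantee. With probability at least $1-1/n$, its output is equivalent to $C$ and has size at most $|D|+\varepsilon(n+T)$, for every $T$ and every circuit $D$ reachable from $C$ by $T$ $k$-rewrites.*

*Proof.* Let $K=k\lceil2k/\varepsilon\rceil$. Let $\mathcal N$ be the subgraph of the Cayley graph induced by the vertices within distance $K$ of a prefix. By Theorem 3(a), the distance from $P_0$ to $P_n$ in $\mathcal N$ is at most $\min\{n,|D|+\varepsilon T\}$. A $(1+\varepsilon)$-approximate shortest path therefore has the required length. We extract it from the tree by pointer jumping.

It remains to build $\mathcal N$. A pair $(i,E)$ with $|E|\le K+1$ names the vertex $[E]P_i$. There are $N=O(n\,q^{O(1)})$ names, and those with $|E|\le K$ cover the vertices of $\mathcal N$. For each such name and each gate $g$, the names $(i,E)$ and $(i,Eg)$ give an edge, provided that the second also names a vertex of $\mathcal N$. So we only need to group the names by vertex.

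The matrix $X\otimes\bar X$ determines $X$ up to phase. Its entries lie in $\mathbb Z[\alpha,1/z]$, because the conjugate of a gate entry is an entry of the inverse gate. We reduce this matrix modulo a random prime $p\nmid z$ and use the result as a fingerprint.

By Section 2.3, two distinct named vertices get the same fingerprint only if $p$ divides a fixed nonzero integer of $O(n)$ bits. Hence only $O(nN^2)$ primes cause any error. Choose $p$ with $c\lg(nN)$ bits, for a large constant $c$, by testing polylogarithmically many random candidates. The total failure probability is then at most $1/n$.

A parallel scan computes the fingerprints of the prefixes. Each name needs at most $K+1$ further matrix products, and a parallel sort groups the names. A product or comparison of fingerprints takes $2^{O(q)}\,\mathrm{polylog}\,n$ work and $\mathrm{poly}(q,\lg n)$ span. ∎

### 7.2 One Round of Windows Suffices Unless a Long Segment Collapses

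We next bound the loss of the simplest local optimizer. It cuts the input after every $\Omega$-th gate, starting at a uniformly random offset. It then replaces each block by a smallest equivalent circuit. This takes one parallel round of calls to an optimal oracle.

Call a segment **$(K,M)$-collapsible** if it has more than $M$ gates and is equivalent to a circuit of at most $2K+1$ gates. A long computation followed immediately by its inverse is an example. Let $\mu$ be the number of input gates that lie in some such segment.

**Theorem 12 (Loss of Local Optimization).** *Take any gate set and coupling graph, any $0<\delta\le1$ and $M\ge1$, and let $K=k\lceil2k/\delta\rceil$. If $D$ is reachable from $C$ by $T$ $k$-rewrites, then one round of optimal oracle calls returns a circuit of expected size at most*
$$|D|+\delta T+\frac{2(K+M)\,n}{\Omega}+2\mu.$$

*Proof.* Theorem 3(a) gives a Cayley walk $v_0,\dots,v_s$ from $P_0$ to $P_n$ with heights at most $K$ and $s\le|D|+\delta T$. Append $v_{s+1}=v_s$ as a step of length zero. Choose indices $\pi(r)$ with $d(v_r,P_{\pi(r)})\le K$, where $\pi(0)=0$ and $\pi(s+1)=n$.

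For $0<t<n$, let $r(t)$ be the first $r$ with $\pi(r)\ge t$. Put $r(0)=0$ and $r(n)=s+1$. The function $r$ is nondecreasing.

For $0<t<n$, the input segment between positions $\pi(r(t)-1)$ and $\pi(r(t))$ contains $g_t$. It is equivalent to a circuit of at most $2K+1$ gates. Call $t$ *good* if $g_t$ lies in no collapsible segment. In that case the segment has at most $M$ gates, so
$$d(P_t,v_{r(t)})\le K+M.$$
Call $0$ and $n$ good as well. For them this distance is zero.

A block between good cuts $t<t'$ can be implemented by walking from $P_t$ to $v_{r(t)}$, along the walk to $v_{r(t')}$, and then to $P_{t'}$. Different blocks use disjoint parts of the walk. Every other block has at most $\Omega$ gates. The output size is therefore at most
$$s+2(K+M)\cdot\#\{\text{interior cuts}\}+2\Omega\cdot\#\{\text{cuts that are not good}\}.$$
Each interior position is a cut with probability $1/\Omega$, and at most $\mu$ positions are not good. ∎

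Suppose that $k$ and $M$ are constant, $T=O(n)$ and $\mu=0$. Then windows of constant size lose an arbitrarily small fraction of $n$, however long the chains of dependent rewrites are. This is a worst-case counterpart, for optimal oracles, of the small losses measured in [10].

The theorem also says what local optimality does certify. If every segment of at most $\Omega$ gates is already smallest, the round returns $n$ gates. Take $\delta=\Omega^{-1/2}$ and $M=2K+1$. For constant $k$, no derivation of $O(n)$ rewrites can then save more than $O(n/\sqrt\Omega)+2\mu$ gates.

### 7.3 Shrinking Optimizers Can Be Checked Without a Trace

**Theorem 13 (Equivalence Checking).** *Fix a finite algebraic gate set and constants $k$ and $R$. There is a deterministic polynomial-time algorithm that, given circuits $C$ and $D$ on any coupling graph, accepts only if they are equivalent. It accepts whenever $D$ is reachable from $C$ by an $R$-shrinking derivation.*

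*Proof.* Let $C'$ consist of $C$ followed by the inverse of $D$, and let $n'=|C'|$. Run findSegments on $C'$, with the parameters of Section 4 for $\varepsilon=\delta=1$. Accept if $(0,n')\in S$ and the stored matrix is a scalar. Stored matrices are exact, so acceptance implies equivalence. Lemma 4 bounds the time.

Now suppose that $D$ is reachable. Rewriting $C$ to $D$ and then cancelling inverse pairs is an $R$-shrinking derivation from $C'$ to the empty circuit. By Lemma 8, a walk of length zero joins $\hat P_0$ to $\hat P_{n'}$. By Lemma 7, $(0,n')\in S$ and $U_{0n'}$ is a scalar. ∎

### 7.4 Local Optimality Implies No Approximation Ratio

**Proposition 14 (The Order Matters).** *Take any gate set that contains CNOT. For every $\Omega$, there are arbitrarily large circuits $C$ on a line of $6\Omega$ qubits with $\mathrm{BEST}_{3,1}(C)=0$ and the following property. Size-reducing $3$-rewrites also turn $C$ into a circuit of size $|C|-2\Omega(\Omega-1)$ in which every segment of at most $\Omega$ gates is smallest.*

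*Proof.* Let $x_i,y_i,z_i$, for $1\le i\le\Omega$, be CNOT gates on disjoint pairs of qubits. Put $x=x_1\cdots x_\Omega$, $y=y_1\cdots y_\Omega$ and $u=(z_1\cdots z_\Omega)^m$. Writing a bar for reversal, let
$$C=u\,(x\,y_1\,\bar x)(x\,y_2\,\bar x)\cdots(x\,y_\Omega\,\bar x)\,\bar y\,\bar u.$$
The rule $ghg\to h$ turns each $x\,y_i\,\bar x$ into $y_i$. Cancelling equal neighbors then erases the circuit.

Alternatively, cancel the $\Omega-1$ occurrences of $\bar x\,x$. This leaves $u\,x\,y\,\bar x\,\bar y\,\bar u$. Any $\ell\le\Omega$ consecutive gates of this circuit act on disjoint pairs. Their support has size $2\ell$, so no equivalent circuit has fewer than $\ell$ gates. ∎

### 7.5 Finding a Good Order Is Hard

The Exponential Time Hypothesis (ETH) implies that 3-SAT on $N$ variables has no $2^{o(N)}$-time algorithm [6]. Under ETH, the guarantee of Theorem 10 is out of reach for an optimizer that may only apply the rules it is given.

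**Proposition 15 (Hardness of Ordering).** *Consider a circuit of $n$ Pauli-X gates together with a list of at most $n$ valid size-reducing rules. Each rule names specific qubits and has at most $12$ gates on each side. Under ETH, no $n^{o(\lg n)}$-time algorithm can distinguish the case that some order of rule applications erases the circuit from the case that every order leaves $n-O(\sqrt n)$ gates.*

*Proof.* Take a 3-CNF formula with distinct clauses $c_1,\dots,c_m$ on $h^2$ variables, split into $h$ groups of $h$. We first build a string rewriting system. Its symbols are unset registers $u_i$, set registers $r_{i,x}$ for $x\in\{0,1\}^h$, tokens $c^0$ and $c^1$ for each clause $c$, and markers $A,B,\vdash,\dashv$. With $\lambda$ for the empty string, the rules are
$$u_iu_i\to r_{i,x},\qquad c^{f}c^{f}r_{i,x}\to r_{i,x}\,c^{f'},\qquad c^1{\dashv}\to{\dashv},$$
$${\vdash}\,r_{i,x}\to{\vdash},\qquad{\vdash}{\dashv}\to\lambda,\qquad AB\to\lambda.$$
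Here $f'=1$ exactly when $f=1$ or assigning $x$ to group $i$ satisfies $c$. Let
$$y={\vdash}\,(c_1^0)^{2^h}\cdots(c_m^0)^{2^h}\,u_1u_1\cdots u_hu_h\,{\dashv},\qquad\ell=|y|.$$
The input string is $A^{\ell^2}y\,B^{\ell^2}$.

If the formula is satisfiable, set the registers to a satisfying assignment. Push the tokens of $c_m$ through the registers. Each register halves their number, so a single token $c_m^1$ reaches $\dashv$ and is erased. Repeat for the other clauses, and then erase the registers and the markers.

Suppose instead that the formula is unsatisfiable, and fix any run. Each register is set at most once, so some clause $c$ is satisfied by no register value in the run. Then $c^1$ never appears, and at least one token $c^0$ always remains between the $A$'s and the $B$'s. No $A$ or $B$ is ever removed.

Now give each symbol $\sigma$ its own qubit, add a qubit $0$, and encode $\sigma$ as $X_0X_\sigma X_\sigma X_0$. Every code word implements the identity, so every encoded rule is valid. Encoded rules match only at the boundaries of code words.

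The circuit has $n=8\ell^2+4\ell=2^{\Theta(h)}$ gates, and there are at most $n$ rules. In the unsatisfiable case, at most $4\ell$ gates can be removed. An $n^{o(\lg n)}$-time algorithm would thus solve 3-SAT in time $2^{o(h^2)}$. ∎

These instances are easy for FLAT, which works with matrices and need not justify its output by the listed rules.

## 8 Related Work

### 8.1 Quantum Circuit Optimization

*Local optimization.* OAC [1] and POPQC [10] introduced the oracle framework and the question of quality that we study. They guarantee local optimality with a linear number of oracle calls, under the assumptions stated there. OAC uses a layered representation with compaction, which our benchmark does not model. Replacing small subcircuits by optimal ones goes back at least to Prasad et al. [13] for reversible circuits and to Kliuchnikov and Maslov [8] for Clifford circuits.

*Search and ordering.* Quartz [20] and Queso [19] search over sequences of rewrites, and To et al. [17] measure the effect of pass order. Equality saturation [16] avoids committing to an order by keeping many equivalent programs at once. FLAT shares that idea, and Lemma 8 shows that a table of polynomial size suffices in our setting.

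*Equivalence checking.* Yamashita and Markov [21] simplify the composition of one circuit with the inverse of another. Burgholzer and Wille [4] interleave the two circuits to keep intermediate matrices close to the identity. Theorem 13 gives a worst-case guarantee for a method of this kind.

### 8.2 Proof Techniques

*String rewriting.* The closest earlier result is that of Dahlhaus and Warmuth [5]. They decide membership for a fixed growing context-sensitive grammar in polynomial time, by cutting derivations along paths of logarithmic length. Read backwards, such a grammar is a size-reducing rewriting system. Polynomial time on a fixed number of qubits is therefore essentially due to them. Their table records the symbols along a cut, and Proposition 15 shows that purely syntactic methods cannot avoid a superpolynomial cost on many qubits, assuming ETH. Our additions are the use of inverses to truncate derivations and the use of matrices to avoid guessing cuts.

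*Other borrowed tools.* The averaging in Theorem 3(a) follows Baker's layering technique [2]. The glued graph is inspired by Stallings's foldings [15]. The procedure findSegments has the form of a chart parser, and it computes with small tensors in the spirit of Markov and Shi [11]. Comparing matrix products modulo primes goes back to Lipton and Zalcstein [9].

## 9 Discussion and Conclusion

For finite algebraic gate sets, one polynomial-time algorithm nearly matches every shrinking peephole optimizer with constant $k$ and $R$, on any number of qubits. It loses a factor of $1+\varepsilon$ on coupling graphs of bounded degree, and an additional $o(n)$ gates on complete ones.

The results are asymptotic, and we have not implemented the algorithms. The degree of the polynomial grows with $k$, $R$ and $1/\varepsilon$, so FLAT as stated is not practical at the window sizes used in [10]. Its oracle calls are independent, but we prove no polylogarithmic span bound for findSegments.

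Three questions remain open. Can the additive term in Theorem 10(b) be removed in polynomial time? Is near-linear work possible on many qubits when long segments collapse? Which guarantees survive when gates on disjoint qubits may be reordered for free, as in graph-based optimizers?

## References

[1] J. Arora, M. Xu, S. Westrick, P. Liu, D. Li, Y. Ding, and U. A. Acar. Local optimization of quantum circuits (extended version). arXiv:2502.19526, 2025.

[2] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41(1), 1994.

[3] G. Buntrock and F. Otto. Growing context-sensitive languages and Church–Rosser languages. *Information and Computation*, 141(1), 1998.

[4] L. Burgholzer and R. Wille. Advanced equivalence checking for quantum circuits. *IEEE Transactions on Computer-Aided Design of Integrated Circuits and Systems*, 40(9), 2021.

[5] E. Dahlhaus and M. K. Warmuth. Membership for growing context-sensitive grammars is polynomial. *Journal of Computer and System Sciences*, 33(3), 1986.

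[6] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62(2), 2001.

[7] D. Janzing, P. Wocjan, and T. Beth. Identity check is QMA-complete. Preprint, 2003.

[8] V. Kliuchnikov and D. Maslov. Optimization of Clifford circuits. *Physical Review A*, 88, 052307, 2013.

[9] R. J. Lipton and Y. Zalcstein. Word problems solvable in logspace. *Journal of the ACM*, 24(3), 1977.

[10] P. Liu, J. Arora, M. Xu, and U. A. Acar. POPQC: Parallel optimization for quantum circuits. In *SPAA*, 2025. arXiv:2506.13720.

[11] I. L. Markov and Y. Shi. Simulating quantum computation by contracting tensor networks. *SIAM Journal on Computing*, 38(3), 2008.

[12] Y. Nam, N. J. Ross, Y. Su, A. M. Childs, and D. Maslov. Automated optimization of large quantum circuits with continuous parameters. *npj Quantum Information*, 4, 2018.

[13] A. K. Prasad, V. V. Shende, I. L. Markov, J. P. Hayes, and K. N. Patel. Data structures and algorithms for simplifying reversible circuits. *ACM Journal on Emerging Technologies in Computing Systems*, 2(4), 2006.

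[14] V. Rozhoň, C. Grunau, B. Haeupler, G. Zuzic, and J. Li. Undirected $(1+\varepsilon)$-shortest paths via minor-aggregates: Near-optimal deterministic parallel and distributed algorithms. In *STOC*, 2022. arXiv:2204.05874.

[15] J. R. Stallings. Topology of finite graphs. *Inventiones Mathematicae*, 71, 1983.

[16] R. Tate, M. Stepp, Z. Tatlock, and S. Lerner. Equality saturation: A new approach to optimization. In *POPL*, 2009.

[17] X.-T. M. To, N. Quetschlich, A. Elsharkawy, M. Schulz, R. Wille, and D. Kranzlmüller. Evaluating the effect of the order of optimization passes in quantum circuit optimization. arXiv:2609.29406, 2026.

[18] J. van de Wetering and M. Amy. Optimising quantum circuits is generally hard. arXiv:2310.05958, 2023.

[19] A. Xu, A. Molavi, L. Pick, S. Tannu, and A. Albarghouthi. Synthesizing quantum-circuit optimizers. In *PLDI*, 2023.

[20] M. Xu et al. Quartz: Superoptimization of quantum circuits. In *PLDI*, 2022.

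[21] S. Yamashita and I. L. Markov. Fast equivalence-checking for quantum circuits. arXiv:0909.4119, 2009.
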